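\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}^2_T}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\eN}{\mathsf{e}}
\newcommand{\sN}{\mathsf{s}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[No basis compresses generic scalar diffusions]{No Basis Compresses Generic Scalar Diffusions: Optimal Sparse Approximation Rates for SDE Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Approximation rates for neural models of predictable processes are often inherited from sparse expansions in a basis of $\HH$. We show that no basis can supply an algebraic rate for the class of scalar diffusions. Let $\ud X=b(X)\ud t+\sigma(X)\ud W$, with $(b,\sigma)$ ranging over a ball of $C_b^k$, $k\ge2$, centred at a uniformly elliptic pair. In every Schauder basis of $\HH$, the worst-case best $N$-term error is at least $c(\log N)^{-k(k+1/2)}$, with no restriction on which terms are selected. The same holds in every frame if the coefficients are polynomially bounded. The rate is sharp, and linear truncation in one orthonormal basis attains it. By contrast, causal ReLU networks with $N$ parameters achieve $O(N^{-1/7})$. For any given basis or frame, the elliptic equations with a compressible solution form a meagre set, which is also null under Gaussian Fourier priors of finite smoothness greater than two. We also prove a logarithmic worst-case lower bound for the hedging integrands of call options in local volatility models.
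\end{abstract}
\maketitle

\section{Introduction}
States, controls and trading strategies in continuous time are elements of the Hilbert space $\HH$ of square-integrable predictable processes. A standard way to prove that a neural model approximates such an object efficiently has two stages. One finds a basis in which the object has few significant coefficients, and then emulates the corresponding basis elements by networks.

Kratsios, Livieri and Schmocker \cite{KLS} carry out the second stage in $\HH$. Their causal architecture, NeuralChaos, reproduces best $N$-term approximations from a Hermite--Haar system. Its rates apply to \emph{compressible} processes, whose ordered coefficients decay like $n^{-S}$ for some $S>\frac12$. They observe that solutions of stochastic differential equations (SDEs) need not have sparse chaos expansions, and they ask whether most processes are compressible even when SDEs model them.

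A negative answer for one system would only suggest looking for a better one. Wavelets and curvelets were the outcome of such searches in image processing. We therefore ask the question in the following form.
\begin{quote}
\emph{Is there any basis of $\HH$ in which diffusions are compressible, and what rate does the best basis give?}
\end{quote}
We answer both parts for scalar autonomous equations.

\subsection{The current state of the art}
Truncated Wiener chaos expansions of SDE solutions are analysed in \cite{HPS}, and used for network approximation in \cite{EM}. For elliptic equations with lognormal coefficients, Hermite expansions converge algebraically, and the rates obtained depend on the choice of Gaussian coordinates \cite{BCDM}. Emulation results that turn sparse expansions into networks include \cite{BGKP,MMSZ,KLS}.

On the negative side, algebraic rates fail for the class of all Lipschitz operators under a Gaussian measure \cite{AGM}. Classes defined only by such regularity are also too large for neural operators \cite{LS}, so they do not separate networks from bases. Networks are known to outperform every \emph{linear} method on certain classes \cite{Bar,YS}. The closest result to ours that we know of is due to Elbr\"achter and Petersen \cite{EP}. They show that compositional approximation can have a strictly better rate than $N$-term approximation from a dictionary tailored to the class, when the dictionary is searched to polynomial depth.

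\subsection{Limitations}
The two classical lower-bound methods do not settle our question. Kashin's method \cite{Kas} covers all orthonormal bases, but it needs large hypercubes inside the class. The class of scalar diffusions with $C^k$ coefficients has metric entropy $O(\varepsilon^{-1/k})$, so its hypercubes give only algebraic bounds.

The second method allows only the first $N^r$ dictionary elements to be searched \cite{Don}. Lower bounds for linear widths then apply. Without that restriction they do not: if $(\varphi_n)$ is orthonormal, the set $\{\varphi_n/\log n:n\ge2\}$ has logarithmic widths, although each of its elements has a single term. The rates in \cite{KLS} come from unrestricted best $N$-term approximation, so we allow an unrestricted search.

\subsection{Our results}
Let $\mathcal K$ be the set of solutions of scalar autonomous SDEs whose coefficients lie in a ball of $C_b^k$, $k\ge2$, with uniformly elliptic centre. Our first main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:bases}) identifies the best possible $N$-term rate:
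\[
\inf_{\Phi\text{ orthonormal basis}}\ \sup_{X\in\mathcal K}\ \sN_N(X;\Phi)\asymp(\log N)^{-k(k+\frac12)}.
\]
The lower bound holds in every Schauder basis, and in every frame with polynomially bounded coefficients. The upper bound is attained by a linear method. Accuracy $\varepsilon$ therefore costs $\exp(\Theta(\varepsilon^{-1/(k(k+1/2))}))$ terms in the best basis. NeuralChaos needs only $O(\varepsilon^{-7})$ parameters (Proposition~\ref{prop:net}), by a routine emulation of the Euler scheme.

Our second main result (Theorem~\ref{thm:generic}) shows that the failure is typical. For any fixed basis or frame, the elliptic equations with a compressible solution are meagre, and null under natural Gaussian priors. Theorem~\ref{thm:hedge} gives a worst-case lower bound for call hedges.

The exponent comes from two scales. Within a $C^k$ ball, the volatility can carry $m$ Fourier modes of frequency about $m$, each of amplitude $m^{-k-1/2}$. It can also carry a ripple $\lambda^{-k}\cos(\lambda x)$, which plants a copy of $\lambda^{-k}\cos(\lambda X)$ in the solution. When $\lambda\asymp m^{k+1/2}$, each of the $m$ modes shifts the phase $\lambda X$ by a small constant. We show that in any basis most of the resulting processes need $e^{cm}$ terms.

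That last step rests on Gaussian hypercontractivity in the \emph{parameters of the equation}. It was suggested by two known facts. Coherent states obey the Wehrl--Lieb entropy bound \cite{Lieb}, and adaptive selection gains little for Gaussian random functions (cf.\ \cite{CdA}).

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
\emph{Stochastic analysis.} Fix $T>0$ and a one-dimensional Brownian motion $W$ with its augmented filtration. We write $\mathbb L^p$ for the predictable processes with finite norm $(\E\int_0^T|U_t|^p\ud t)^{1/p}$, so that $\HH=\mathbb L^2$. We also put $\|U\|_{\mathbb S^p}=\|\sup_{t\le T}|U_t|\|_{L^p(\Pb)}$.

\emph{Coefficients.} For $f:\R\to\R$ let $\|f\|_{C^k}=\max_{0\le j\le k}\|f^{(j)}\|_\infty$. The space $C_b^k$ consists of the pairs $a=(b,\sigma)$ of $C^k$ functions with $\|a\|_{C^k}=\max(\|b\|_{C^k},\|\sigma\|_{C^k})<\infty$. Its open subset of \emph{elliptic} pairs is $\mathcal U_k=\{a:\inf\sigma>0\}$. For $k=\infty$ we use the Fr\'echet topology given by all these norms. With $\overline W_t=(t,W_t)$, the process $X^a$ is the solution of
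\[
\ud X^a_t=a(X_t^a)\cdot\ud\overline W_t=b(X^a_t)\,\ud t+\sigma(X^a_t)\,\ud W_t,\qquad X_0^a=0 .
\]
Constants $c,C>0$ may change from line to line and may always depend on $T$.

\subsection{Bases, frames and compressibility}
Let $\Phi=(\varphi_j)$ be a countable family in a Hilbert space $H$. The best $N$-term error $\sN_N(x;\Phi)$ is the distance from $x$ to the linear combinations of at most $N$ members of $\Phi$. We work mainly with a budget on the coefficients instead:
\[
B_N(\Phi)=\Big\{\text{finite sums }\sum_jc_j\varphi_j:\ \sum_j|c_j|\le N\Big\},\qquad \eN_N(x;\Phi)=\dist\big(x,B_N(\Phi)\big).
\]
Here $N$ may be any nonnegative real number, and the $c_j$ are complex when $H$ is. A dense family approximates everything with one term, so redundancy must be limited in some way. The following weak condition suffices.

\begin{definition}
Let $2\le q<\infty$. The family $\Phi$ is \emph{$q$-Bessel} if $\sum_j|\langle x,\varphi_j\rangle|^q\le\|x\|^q$ for all $x\in H$. An element $x$ is \emph{compressible in $\Phi$} if $\eN_N(x;\Phi)=O(N^{-\delta})$ for some $\delta>0$.
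\end{definition}

Orthonormal systems are $2$-Bessel, and so is every frame after multiplication by a constant.

\begin{lemma}\label{lem:bessel}
\begin{enumerate}
\item[(i)] The $q$-Bessel property is preserved by linear contractions and by complexification.
\item[(ii)] Every Schauder basis $\Phi$ of $H$ has a termwise rescaling $\Phi'$ which is $q$-Bessel and satisfies $\sN_N(x;\Phi)\ge\eN_{CN\|x\|}(x;\Phi')$ for all $x$ and $N$. The numbers $q$ and $C$ depend only on the basis constant.
\item[(iii)] Suppose that $\Phi$ is $2$-Bessel and $x=\sum c_j\varphi_j$, where the $n$-th largest $|c_j|$ is $O(n^{-S})$ for some $S>\frac12$. Then $x$ is compressible in $\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

By (iii), our notion of compressibility is implied by that of \cite[Definition 2.1]{KLS} with $S>\frac12$.\footnote{Our results do not require completeness, so they cover the chaoslet system of \cite{KLS} and every orthonormal completion of it. The system as written there is not complete, since the process $\mathbf 1_{(T/2,T]}W_{T/2}$ is orthogonal to all its members.}

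\subsection{The NeuralChaos architecture}
On a grid $0=t_0<\dots<t_M=T$, a NeuralChaos model \cite[Section 3]{KLS} has the form
\[
\widehat X_t=\sum_{i=1}^Mf_i(t)\,\varsigma\Big(\frac{t-t_{i-1}}{\vartheta}\Big)\,\mathfrak h_i(\ell_i).
\]
The vector $\ell_i$ consists of linear combinations of $W_{t_0},\dots,W_{t_{i-1}}$, one for each lower-triangular lifting matrix. The $f_i$ and $\mathfrak h_i$ are ReLU networks, $\vartheta>0$, and we take $\varsigma(u)=\max(0,\min(1,u))$. The \emph{size} of the model is its number of non-zero parameters.

\section{Main Results}
\subsection{Optimal non-linear approximation rates}
For an integer $k\ge2$ set $\gamma_k=k(k+\frac12)$.

\begin{theorem}[The optimal rate]\label{thm:main}
Let $k\ge2$ be an integer, and let $\mathcal B\subset C_b^k$ be a closed ball of positive radius with centre in $\mathcal U_k$.
\begin{enumerate}
\item[(i)] \textbf{\emph{Lower bound.}} For each $q\in[2,\infty)$ there is $c>0$ such that every $q$-Bessel family $\Phi\subset\HH$ satisfies
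\[
\sup_{a\in\mathcal B}\eN_N(X^a;\Phi)\ge c(\log N)^{-\gamma_k},\qquad N\ge2.
\]
\item[(ii)] \textbf{\emph{Upper bound.}} There are $C>0$ and an orthonormal basis $(\varphi_j)$ of $\HH$ such that
\[
\sup_{a\in\mathcal B}\dist\big(X^a,\operatorname{span}(\varphi_1,\dots,\varphi_N)\big)\le C(\log N)^{-\gamma_k},\qquad N\ge2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:lower} and~\ref{app:upper}.\end{proof}

Replacing $N$ by a power of $N$ changes only the constant in (i). Since $\mathcal K=\{X^a:a\in\mathcal B\}$ is bounded, Lemma~\ref{lem:bessel}(ii) gives the next corollary. In it, $d_N(\mathcal K)=\inf_{\dim V\le N}\sup_{X\in\mathcal K}\dist(X,V)$ is the Kolmogorov width.

\begin{corollary}\label{cor:bases}
In the setting of Theorem~\ref{thm:main}, every Schauder basis $\Phi$ of $\HH$ satisfies $\sup_{X\in\mathcal K}\sN_N(X;\Phi)\ge c(\log N)^{-\gamma_k}$, where $c$ depends on $\Phi$ only through its basis constant. A bound of the same order holds for $N$-term approximation from any frame with coefficients bounded by a fixed power of $N$. Moreover,
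\[
\inf_{\Phi\text{ orthonormal basis}}\ \sup_{X\in\mathcal K}\sN_N(X;\Phi)\asymp d_N(\mathcal K)\asymp(\log N)^{-\gamma_k}.
\]
\end{corollary}

\begin{remark}
The constant in Theorem~\ref{thm:main}(i) is uniform in $\Phi$, so $\Phi$ may depend on $N$. A union of $N^r$ orthonormal bases is $2$-Bessel after division by $N^{r/2}$. The lower bound thus persists if each process may choose its basis from a library of polynomial size. The bound on $d_N$ covers any method that selects from polynomially many fixed features, such as sparse regression on a truncated signature.
\end{remark}

The comparison with networks uses a known method, emulation of the Euler scheme (see, e.g., \cite{GS}). We do not optimize the exponent.

\begin{proposition}\label{prop:net}
In the setting of Theorem~\ref{thm:main}, there is $C>0$ such that for all $a\in\mathcal B$ and $N\ge2$ some NeuralChaos model $\widehat X$ of size at most $CN$ satisfies $\|X^a-\widehat X\|_{\HH}\le CN^{-1/7}$.
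\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\subsection{Generic diffusions are incompressible}
Any single process has one term in a basis built for it. The meaningful question is therefore how many equations a given basis can serve.

\begin{theorem}[Compressibility is rare]\label{thm:generic}
Let $\Phi\subset\HH$ be $q$-Bessel for some $q\in[2,\infty)$.
\begin{enumerate}
\item[(i)] \textbf{\emph{Category.}} For $2\le k\le\infty$, the set of $a\in\mathcal U_k$ for which $X^a$ is compressible in $\Phi$ is meagre in $\mathcal U_k$. If $k<\infty$ and $0<r_N=o((\log N)^{-\gamma_k})$, then the set where $\eN_N(X^a;\Phi)=O(r_N)$ is also meagre.
\item[(ii)] \textbf{\emph{Measure.}} Let $a_*\in\mathcal U_2$ and $s>2$. With independent standard Gaussians $\xi_j,\xi_j'$ on a separate probability space, put
\[
a=a_*+(0,F),\qquad F(x)=\sum_{j\ge1}j^{-s-\frac12}(\xi_j\cos jx+\xi_j'\sin jx).
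\]
The event $\{a\in\mathcal U_2\}$ has positive probability. Almost surely on this event,
\[
\eN_N(X^a;\Phi)\ge(\log N)^{-(s+1)^2}\quad\text{for all sufficiently large }N .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:generic}.\end{proof}

This is consistent with \cite[Proposition 4.3]{KLS}, where compressibility holds almost surely. The laws used there are defined through expansions with $\ell^p$ coefficients, $p<2$. Here we draw the equation at random, and the conclusion is reversed.

\section{Implications in mathematical finance}
The obstruction persists for a vanilla payoff. Consider the local volatility model $\ud X_t=\sigma(X_t)\ud W_t$, where $X$ is the price minus its initial value. For a strike $z\in\R$, define the hedging integrand $Z^{\sigma,z}\in\HH$ by
\[
(X_T-z)^+=\E[(X_T-z)^+]+\int_0^TZ^{\sigma,z}_t\,\ud W_t .
\]
Thus $Z^{\sigma,z}$ is the replicating position multiplied by the volatility.

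\begin{theorem}[Call hedges]\label{thm:hedge}
Let $k\ge2$ be an integer, $(0,\sigma_0)\in\mathcal U_k$, $r>0$ and $q\in[2,\infty)$. There is $c>0$ such that every $q$-Bessel family $\Phi\subset\HH$ satisfies
\[
\sup_{\|\sigma-\sigma_0\|_{C^k}\le r}\ \sup_{z\in\R}\ \eN_N(Z^{\sigma,z};\Phi)\ge c(\log N)^{-\frac32(k+\frac12)},\qquad N\ge2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:generic}.\end{proof}

The radius $r$ may be arbitrarily small. Hence a basis tuned to a calibrated model cannot keep a uniform algebraic rate under small recalibrations.

\section{Conclusion}
For scalar diffusions with $C^k$ coefficients, sparse approximation in the best basis is no better than linear approximation, and both are logarithmic. Causal networks converge algebraically on the same class. Their efficiency there cannot be explained by the emulation of a sparse expansion in a fixed basis.

These are approximation results, and they do not address training. They also leave out families too redundant to be $q$-Bessel after scaling, such as the family of all networks. The worst-case lower bound applies to any larger class of processes, but we have not determined the optimal exponent for multidimensional or time-dependent equations. We do not claim that the exponents in Theorems~\ref{thm:generic}(ii) and~\ref{thm:hedge} are optimal.

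\appendix
\section{Proof of Lemma~\ref{lem:bessel} and auxiliary SDE facts}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
(i) For a contraction, pass to its adjoint. For complex $x$, write $|\langle x,\varphi_j\rangle|^2=\langle\operatorname{Re}x,\varphi_j\rangle^2+\langle\operatorname{Im}x,\varphi_j\rangle^2$ and use the triangle inequality in $\ell^{q/2}$.

(ii) Normalize the basis, and let $\beta$ be its basis constant. The Gurarii--James theorem \cite{GG,Jam} gives $p\in(1,2]$ and $A<\infty$, depending only on $\beta$, such that $\|\sum c_j\varphi_j\|\le A\|c\|_{\ell^p}$. By duality, $\Phi'=\Phi/A$ is $q$-Bessel for $q=p/(p-1)$. In computing $\sN_N$ we may assume that the approximant $v$ satisfies $\|x-v\|\le\|x\|$. Each of its coefficients in $\Phi$ is then at most $2\beta\|v\|\le4\beta\|x\|$, so $v\in B_{4\beta AN\|x\|}(\Phi')$.

(iii) The $n$ largest terms have $\ell^1$ norm $O(n)$. The remaining terms sum to a vector of norm $O(n^{1/2-S})$.
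\end{proof}

Fix $a_0=(b_0,\sigma_0)$ with $\|a_0\|_{C^2}\le L$, and write $X=X^{a_0}$. For a predictable pair $F=(F^b,F^\sigma)$, let $U=\Sol[F]$ solve the linearized equation
\[
\ud U_t=\big(a_0'(X_t)U_t+F_t\big)\cdot\ud\overline W_t,\qquad U_0=0 .
\]
The processes $F^b,F^\sigma$ may take values in any separable Hilbert space. The Burkholder--Davis--Gundy and Gr\"onwall inequalities give, for $p\ge2$,
\begin{equation}\label{eq:S}
\E\sup_{u\le t}|\Sol[F]_u|^p\le C_{p,L}\,t^{\frac p2-1}\,\E\int_0^t|F_u|^p\,\ud u .
\end{equation}

\begin{lemma}[Linearization]\label{lem:lin}
Let $a=a_0+\delta$ with $\|a\|_{C^1}\le L+1$. Suppose that $|\delta(x)|\le\eta_0(1+|x|)^r$ and $|\delta'(x)|\le\eta_1(1+|x|)^r$, where $r\ge0$ and $\eta_0\le\eta_1$. Then, with $C=C(p,L,r)$,
\[
\|X^a-X\|_{\mathbb S^p}\le C\eta_0,\qquad\|X^a-X-\Sol[\delta(X)]\|_{\mathbb S^p}\le C\eta_0\eta_1 .
\]
\end{lemma}
\begin{proof}
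The coefficients are bounded, so $X$ and $X^a$ are bounded in every $\mathbb S^p$. The first estimate is the usual Gr\"onwall bound for $\Delta=X^a-X$. It needs only bounded Lipschitz coefficients. For the second,
\[
\Delta-\Sol[\delta(X)]=\Sol\big[a_0(X^a)-a_0(X)-a_0'(X)\Delta+\delta(X^a)-\delta(X)\big].
\]
The argument on the right is at most $C\Delta^2+C\eta_1(1+|X|+|X^a|)^r|\Delta|$ in modulus. Apply \eqref{eq:S} and H\"older's inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(i)}\label{app:lower}
Step 1 is an abstract statement about random exponentials. Step 2 applies it to $e^{i\lambda X^a}$. Step 3 extracts this process from the difference of two SDE solutions, and Step 4 chooses the parameters.

\subsection{Step 1 -- Random exponentials escape every Bessel family}
We use Nelson's hypercontractivity theorem \cite[Chapter 5]{Jan} in the following form. If $P$ is a Hilbert-valued polynomial of degree at most $d$ in a standard Gaussian vector, then
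\begin{equation}\label{eq:hyper}
\|P\|_{L^p}\le(p-1)^{d/2}\|P\|_{L^2},\qquad p\ge2 .
\end{equation}
The Hilbert-valued case follows from the scalar theorem because the Ornstein--Uhlenbeck semigroup is positive and the homogeneous chaoses are orthogonal.

\begin{proposition}\label{prop:char}
Let $K\ge1$ and $q\in[2,\infty)$. There are $\kappa,c>0$ and $M_0$, depending only on $K$ and $q$, with the following property. Let $(A,\nu)$ be a measure space with $\nu(A)\le1$. Let $M\ge M_0$, and let $G:A\to\R^M$ be measurable with
\begin{equation}\label{eq:spread}
\frac MK\le|G|^2\le KM,\qquad\int\langle v,G\rangle^{2l}\,\ud\nu\le(Kl)^l|v|^{2l}\quad(v\in\R^M,\ l\ge1).
\end{equation}
Let $u\in[\kappa,2\kappa]$, let $\Psi$ be $q$-Bessel in $L^2(\nu;\mathbb C)$, and let $\theta$ be standard Gaussian in $\R^M$. Then, with probability at least $1-e^{-cM}$,
\[
\dist\big(e^{iu\langle\theta,G\rangle},B_{e^{cM}}(\Psi)\big)\ge\nu(A)^{1/2}-e^{-cM}.
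\]
\end{proposition}
\begin{proof}
Expectations in this proof are over $\theta$. Put $\Gamma=uG$ and $n=u^2M$, so that $n/K\le|\Gamma|^2\le Kn$. The Hermite expansion of $x=e^{i\langle\theta,\Gamma\rangle}$ in $\theta$ has degree-$l$ part
\[
x_l=i^le^{-|\Gamma|^2/2}\sum_{|\alpha|=l}\frac{\Gamma^\alpha}{\alpha!}\mathrm{He}_\alpha(\theta).
\]
If $\Gamma,\Gamma'$ denote the values of $\Gamma$ at two points of $A$, the covariance kernel of $x_l$ is
\[
Q_l=e^{-(|\Gamma|^2+|\Gamma'|^2)/2}\,\frac{\langle\Gamma,\Gamma'\rangle^l}{l!}.
\]

\emph{Truncation.} On the diagonal, $(Q_l)_l$ is the Poisson law with mean $|\Gamma|^2$. A Poisson variable of mean $\mu$ lies outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$. Let $y$ be the sum of the $x_l$ over $n/(2K)\le l\le d:=2Kn$. Then
\begin{equation}\label{eq:trunc}
\E\|x-y\|^2\le2e^{-n/(8K)},\qquad\E\|y\|^2\le1 .
\end{equation}

\emph{One direction.} Poisson probabilities are at most one, so $|Q_l|\le|\langle G/|G|,G'/|G'|\rangle|^l$. By \eqref{eq:spread}, for $1\le l\le d$,
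\[
\|Q_l\|^2_{L^2(\nu\otimes\nu)}\le(K^2l/M)^l\le\beta^l,\qquad\beta:=8K^3\kappa^2 .
\]
Choose $\kappa$ so small that $\beta\le\frac14$ and $(2q)^{2K}\beta^{1/(16K)}\le e^{-1}$. Different degrees are orthogonal. Hence, for $\|\psi\|\le1$,
\[
\E|\langle y,\psi\rangle|^2\le\sum_{l\ge n/(2K)}\beta^{l/2}\le2\beta^{n/(4K)}=:\varrho^2 .
\]

\emph{All members of $\Psi$.} A $q$-Bessel family has $\|\psi_j\|\le1$. We apply in turn \eqref{eq:hyper}, the last bound with Jensen's inequality, the Bessel property, and \eqref{eq:hyper} again:
\begin{align*}
\E\sup_j|\langle y,\psi_j\rangle|^{2q}
&\le(2q)^{qd}\sum_j\big(\E|\langle y,\psi_j\rangle|^2\big)^q
\le(2q)^{qd}\varrho^q\sum_j\E|\langle y,\psi_j\rangle|^q\\
&\le(2q)^{qd}\varrho^q\,\E\|y\|^q\le(2q)^{2qd}\varrho^q .
\end{align*}
By the choice of $\kappa$, we get $\E\sup_j|\langle y,\psi_j\rangle|\le(2q)^d\varrho^{1/2}\le2e^{-n}$.

\emph{Conclusion.} By \eqref{eq:trunc} and Markov's inequality, outside an event of probability at most $4e^{-n/(16K)}$,
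\[
\|x-y\|\le e^{-n/(32K)},\qquad\sup_j|\langle y,\psi_j\rangle|\le e^{-n/2}.
\]
Every $v\in B_{e^{n/4}}(\Psi)$ then satisfies $\|y-v\|^2\ge\|y\|^2-2e^{-n/4}$. It follows that $\|x-v\|\ge\|x\|-4e^{-n/(32K)}$. Since $\|x\|=\nu(A)^{1/2}$, we may take $c=\kappa^2/(64K)$ and $M_0$ large.
\end{proof}

\subsection{Step 2 -- Oscillating functions of a diffusion}
Fix $L\ge1$, a real number $s\ge2$, and $q$. Let $\mathcal A_L=\{a:\|a\|_{C^2}\le L,\ \inf\sigma\ge1/L\}$. For $m\ge1$, let $g:\R\to\R^{2m}$ have the components
\[
(m/j)^{s+\frac12}\cos jx,\qquad(m/j)^{s+\frac12}\sin jx,\qquad m<j\le2m .
\]
They satisfy
\begin{equation}\label{eq:g}
2^{-2s-1}m\le|g(x)|^2\le m,\qquad\int_0^{2\pi}\langle v,g(x)\rangle^2\ud x\le\pi|v|^2 .
\end{equation}
Put $F_\theta=m^{-s-1/2}\langle\theta,g\rangle$, with $\theta$ standard Gaussian in $\R^{2m}$. Bernstein's inequality gives $\|F_\theta^{(j)}\|_\infty\le(2m)^j\|F_\theta\|_\infty$. In particular, $\|F_\theta\|_\infty$ is at most twice the maximum of $|F_\theta|$ over $16m$ equispaced points. Each value of $F_\theta$ has variance at most $m^{-2s}$.

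\v Sid\'ak's inequality \cite{Sid} states that $\Pb(\max_i|\xi_i|\le t)\ge\prod_i\Pb(|\xi_i|\le t)$ for a centred Gaussian vector. Together with a union bound, it yields
\begin{align}
\Pb(\|F_\theta\|_\infty\le hm^{-s})&\ge\Pb(|\mathcal N(0,1)|\le h/2)^{16m}\quad(h>0),\label{eq:small}\\
\Pb(\|F_\theta\|_\infty>m^{-s}\log m)&\le32m\,e^{-(\log m)^2/8}.\label{eq:large}
\end{align}
Call $\theta$ \emph{moderate} if $\|F_\theta\|_\infty\le m^{-s}\log m$. For $a_0\in\mathcal A_L$ and $X=X^{a_0}$, define the $\R^{2m}$-valued sensitivity process $G=\Sol[(0,g(X))]$.

\begin{lemma}\label{lem:good}
There is $p_0>0$, depending only on $T,L,s$, such that each $\tau\in(0,T]$ admits a constant $K$ with the following property. For all $a_0\in\mathcal A_L$, all $m$, and all probability measures $\mu$ on $[\tau,T]$, there is a set $A\subset[\tau,T]\times\Omega$ with $(\mu\otimes\Pb)(A)\ge p_0$ on which \eqref{eq:spread} holds, with $M=2m$ and $\nu=(\mu\otimes\Pb)|_A$.
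\end{lemma}
\begin{proof}
It\^o's formula gives
\[
\frac{\ud}{\ud t}\E|G_t|^2=\E\big[2b_0'(X_t)|G_t|^2+|\sigma_0'(X_t)G_t+g(X_t)|^2\big]\ge-(2L+L^2)\E|G_t|^2+\tfrac12\E|g(X_t)|^2 .
\]
By \eqref{eq:g}, $\E|G_t|^2\ge2c_0tm$ for some $c_0>0$. By \eqref{eq:S}, $\E|G_t|^4\le Ct^2m^2$. The Paley--Zygmund inequality gives $\Pb(|G_t|^2\ge c_0tm)\ge2p_0$ for all $t\in(0,T]$. Here $c_0$ and $p_0$ depend only on $T,L,s$.

Let $J$ solve $\ud J=Ja_0'(X)\cdot\ud\overline W$ with $J_0=1$. Let $\Omega_R$ be the event that $\sup_t(J_t+J_t^{-1})\le R$ and
\begin{equation}\label{eq:occ}
\int_0^Tf(X_t)\,\ud t\le R\int_0^{2\pi}f(x)\,\ud x\quad\text{for all continuous $2\pi$-periodic }f\ge0 .
\end{equation}
We claim that $\Pb(\Omega_R)\to1$ as $R\to\infty$, uniformly over $\mathcal A_L$. For $J^{\pm1}$ this follows from moment bounds.

For \eqref{eq:occ}, remove the drift by Girsanov's theorem. The new measure $\mathbb Q$ satisfies $\|\ud\Pb/\ud\mathbb Q\|_{L^2(\mathbb Q)}\le e^{L^4T/2}$. Under $\mathbb Q$ we have $X=B_{\langle X\rangle}$ for a Brownian motion $B$, and $L^{-2}\le\ud\langle X\rangle/\ud t\le L^2$. By the occupation formula, \eqref{eq:occ} holds as soon as
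\[
L^2\sup_x\sum_{j\in\mathbb Z}\ell^{x+2\pi j}\le R,
\]
where $\ell^x$ is the local time of $B$ at time $L^2T$. The left side is finite almost surely, because $x\mapsto\ell^x$ is continuous with compact support \cite[Chapter VI]{RY}. Its law does not depend on $a_0$. The Cauchy--Schwarz inequality now proves the claim.

Set $A=\{(t,\omega):\omega\in\Omega_R,\ c_0tm\le|G_t|^2\le Rm\}$, with $R$ so large that every time section has probability at least $p_0$. The first condition in \eqref{eq:spread} holds since $t\ge\tau$. For the second, variation of constants gives
\[
\langle v,G_t\rangle=J_t\int_0^tJ_u^{-1}\langle v,g(X_u)\rangle\big(\ud W_u-\sigma_0'(X_u)\,\ud u\big).
\]
On $\Omega_R$, \eqref{eq:g} and \eqref{eq:occ} give $\int_0^TJ_u^{-2}\langle v,g(X_u)\rangle^2\ud u\le\pi R^3|v|^2$. This bounds the quadratic variation of the stochastic integral and, by Cauchy--Schwarz, the $\ud u$ integral. The exponential martingale inequality yields
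\[
\Pb\big(\Omega_R\cap\{|\langle v,G_t\rangle|>C(1+z)|v|\}\big)\le2e^{-z^2},\qquad z>0 .
\]
Integrating this tail proves the moment bound.
\end{proof}

For $\rho\in(0,1]$ write $a_\theta=a_0+(0,\rho F_\theta)$.

\begin{lemma}\label{lem:osc}
For $\tau\in(0,T]$ there are $\kappa,c_1>0$ and $m_0$, depending only on $T,L,s,q,\tau$, with the following property. Suppose that
\begin{equation}\label{eq:param}
a_0\in\mathcal A_L,\quad m\ge m_0,\quad\rho\in(0,1],\quad\lambda\in[\lambda_0,2\lambda_0],\quad\text{where }\lambda_0=\kappa\rho^{-1}m^{s+\frac12}.
\end{equation}
Let $\mu$ be a probability measure on $[\tau,T]$, and let $\Psi$ be $q$-Bessel in $L^2(\mu\otimes\Pb;\mathbb C)$. Then every moderate $\theta$ outside a set of Gaussian measure at most $e^{-c_1m}$ satisfies
\[
\dist\big(\exp(i\lambda X^{a_\theta}),B_{e^{c_1m}}(\Psi)\big)\ge\tfrac12\sqrt{p_0}.
\]
\end{lemma}
\begin{proof}
Take $A$ and $K$ from Lemma~\ref{lem:good}, and $\kappa$ from Proposition~\ref{prop:char}. Put $u=\lambda\rho m^{-s-1/2}\in[\kappa,2\kappa]$. For moderate $\theta$, Lemma~\ref{lem:lin} gives
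\[
\big\|\lambda X^{a_\theta}-\lambda X-u\langle\theta,G\rangle\big\|_{\mathbb S^2}\le C\lambda\rho^2m^{1-2s}(\log m)^2\le Cm^{-1/2}(\log m)^2 .
\]
Restriction to $A$, followed by multiplication by $e^{-i\lambda X}$, is a contraction that does not depend on $\theta$. It maps $\Psi$ to a $q$-Bessel family. It maps $\exp(i\lambda X^{a_\theta})$ to within $Cm^{-1/2}(\log m)^2$ of $e^{iu\langle\theta,G\rangle}$. Apply Proposition~\ref{prop:char} and take $m_0$ large.
\end{proof}

\subsection{Step 3 -- Planting the oscillation in the solution}
For $\zeta\in\R^2$ put $a_{\theta,\zeta}(x)=a_\theta(x)+(0,\zeta_1\cos\lambda x+\zeta_2\sin\lambda x)$. Denote its solution by $X^{\theta,\zeta}$.

\begin{proposition}[Two-point inequality]\label{prop:two}
There are $\kappa,c_2>0$ and $m_0$, depending only on $T,L,s,q$, with the following property. Assume \eqref{eq:param}, and let $\Phi\subset\HH$ be $q$-Bessel. For every moderate $\theta$ outside a set of Gaussian measure at most $e^{-c_2m}$, there is $\iota\in\{1,2\}$ such that
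\[
\eN_N(X^{\theta,\zeta};\Phi)+\eN_N(X^{\theta,\zeta'};\Phi)\ge c_2|\zeta-\zeta'|,\qquad N\le e^{c_2m},
\]
whenever $\zeta,\zeta'$ differ only in coordinate $\iota$, $|\zeta|,|\zeta'|\le\lambda^{-2}$, and $|\zeta-\zeta'|\ge e^{-c_2m}$.
\end{proposition}
\begin{proof}
Let $\tau\le T/3$, to be chosen below, and let $\mu$ be uniform on $[\tau,2\tau]$. For $Y\in\HH$, take the integrand in the martingale representation of $\tau^{-1}\int_{2\tau}^{3\tau}Y_t\,\ud t$, and let $\mathcal TY$ be its restriction to $[\tau,2\tau]$. It\^o's isometry gives
\begin{equation}\label{eq:T}
\|\mathcal TY\|^2_{L^2(\mu\otimes\Pb)}\le\tau^{-2}\int_{2\tau}^{3\tau}\E Y_t^2\,\ud t .
\end{equation}
Thus $\tau\mathcal T$ is a contraction. Moreover, $\mathcal T(\int_0^\cdot U\ud W)=U$ on $[\tau,2\tau]$.

Write $f_1=\cos$ and $f_2=\sin$. Suppose that $\zeta-\zeta'$ has the single non-zero coordinate $\varepsilon$, in position $\iota$. Then $\Delta=X^{\theta,\zeta}-X^{\theta,\zeta'}$ satisfies
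\[
\Delta_t=\varepsilon\int_0^tf_\iota(\lambda X_u^{\theta,\zeta})\,\ud W_u+R_t,\qquad R_t=\int_0^t\big(a_{\theta,\zeta'}(X_u^{\theta,\zeta})-a_{\theta,\zeta'}(X_u^{\theta,\zeta'})\big)\cdot\ud\overline W_u .
\]
For moderate $\theta$ and large $m$, the pairs $a_\theta$ and $a_{\theta,\zeta'}$ have $C^1$ norm at most $L+2$. Gr\"onwall's inequality gives $\E\Delta_t^2\le C\varepsilon^2t$, and hence $\E R_t^2\le C\varepsilon^2t^2$. It also gives $\|X^{\theta,\zeta}-X^{a_\theta}\|_{\mathbb S^2}\le C\lambda^{-2}$. By \eqref{eq:T},
\begin{equation}\label{eq:plant}
\big\|\varepsilon^{-1}\mathcal T\Delta-f_\iota(\lambda X^{a_\theta})\big\|_{L^2(\mu\otimes\Pb)}\le C_1(\sqrt\tau+\lambda^{-1}),
\end{equation}
with $C_1=C_1(T,L)$. Neither $C_1$ nor $p_0$ depends on $\tau$. We may therefore fix $\tau$, then take $\kappa,c_1,m_0$ from Lemma~\ref{lem:osc}, and then increase $m_0$, so that the right side is at most $\sqrt{p_0}/8$.

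Apply Lemma~\ref{lem:osc} to $\Psi=\tau\mathcal T\Phi$. For each $\theta$ that it provides, there is $\iota$ such that $f_\iota(\lambda X^{a_\theta})$ has distance at least $\sqrt{p_0}/4$ from the real ball $B_{e^{c_1m}/2}(\Psi)$. Otherwise the approximations of the cosine and the sine would combine to contradict the lemma.

Let $c_2=\min(c_1/3,\tau\sqrt{p_0}/8)$ and $v,v'\in B_N(\Phi)$. The element $\varepsilon^{-1}\mathcal T(v-v')$ lies in that real ball when $m$ is large, because $2N/(\tau|\varepsilon|)\le2e^{2c_2m}/\tau$. By \eqref{eq:plant},
\[
\frac{\sqrt{p_0}}4\le\frac{\sqrt{p_0}}8+\frac{\|X^{\theta,\zeta}-v\|_{\HH}+\|X^{\theta,\zeta'}-v'\|_{\HH}}{\tau|\varepsilon|}.
\]
Take the infimum over $v$ and $v'$.
\end{proof}

\subsection{Step 4 -- Assembly}\label{ss:assembly}
Let $a_0$ be the centre of $\mathcal B$, and let $r\in(0,1]$ be at most its radius. Take $s=k$ and $L$ such that $a_0\in\mathcal A_L$. By \eqref{eq:small}, there is a constant $h\ge1$ with
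\[
\Pb(\|F_\theta\|_\infty\le hm^{-k})\ge e^{-c_2m/2}\qquad\text{for all }m .
\]
Set $\rho=r/(2^{k+1}h)$, and let $\lambda$ be an integer in $[\lambda_0,2\lambda_0]$. For large $m$, the event above consists of moderate $\theta$ and is more likely than the exceptional set in Proposition~\ref{prop:two}. Hence it contains a $\theta$ to which that proposition applies. Bernstein's inequality gives $\|\rho F_\theta\|_{C^k}\le r/2$.

Take $\zeta'=0$, and let $\zeta$ have the single non-zero coordinate $\frac r2\lambda^{-k}$, in position $\iota$. Both $a_{\theta,\zeta}$ and $a_{\theta,0}$ belong to $\mathcal B$, and $e^{-c_2m}\le|\zeta|\le\lambda^{-2}$ for large $m$. Therefore
\[
\sup_{a\in\mathcal B}\eN_N(X^a;\Phi)\ge\frac{c_2r}{4}\lambda^{-k}\ge c\,m^{-k(k+\frac12)},\qquad N\le e^{c_2m}.
\]
None of the thresholds on $m$ depends on $\Phi$. Choosing $m=\lceil C\log N\rceil$ with $C$ large proves Theorem~\ref{thm:main}(i). We record that only trigonometric polynomials were added to $\sigma_0$.\qed

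\section{Proofs of the upper bounds}\label{app:upper}
For Theorem~\ref{thm:main}(ii), we cut $\mathcal B$ into cells and expand locally, as in piecewise Taylor methods for model reduction \cite{Bon}. Fix $m\ge2$, and put $\eta=m^{-k}$ and $\lambda=m^{k+1/2}$. Constants below do not depend on $m$ or on the cell.

\subsection{Step 1 -- Cells and thin families}
By the Kolmogorov--Tikhomirov theorem \cite{KT}, a bounded subset of $C^k[0,1]$ is covered by $\exp(C\varepsilon^{-1/k})$ sets of uniform diameter $\varepsilon$, for $\varepsilon\le1$. Use this on $[j,j+1]$ with $\varepsilon_j=\eta(1+|j|)^{2k}$, for every $j\in\mathbb Z$ such that $\varepsilon_j\le1$. Since $\sum_j\varepsilon_j^{-1/k}\le Cm$, this splits $\mathcal B$ into at most $e^{Cm}$ cells.

Fix a cell and a point $a_0$ in it. For $a$ in the cell, the difference $\delta=a-a_0$ satisfies
\begin{equation}\label{eq:cell}
|\delta(x)|\le C\eta(1+|x|)^{2k},\qquad|\delta'(x)|\le Cm\eta(1+|x|)^{2k}.
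\end{equation}
The second bound follows by interpolation between $C^0$ and $C^k$ on each unit interval. Both bounds are trivial where $\varepsilon_j>1$.

Let $U=(U^a)$ be a family of predictable processes indexed by the cell. We write $U=O(\varepsilon)$ if $\sup_a\|U^a\|_{\mathbb L^p}\le C_p\varepsilon$ for every $p\in[2,\infty)$. Put $X=X^{a_0}$, $D=\Sol[\delta(X)]$ and $Y=X+D$. Since $k\ge2$, Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:Y}
X^a-X=O(\eta),\qquad X^a-Y=O(m\eta^2)=O(\lambda^{-1}).
\end{equation}
The first estimate also proves the entropy bound quoted in the introduction.

Call $U$ \emph{thin} if $U=O(1)$ and, for every $p\in[2,\infty)$, there is a subspace $V\subset\mathbb L^p$ with
\[
\dim V\le e^{C_pm},\qquad\sup_a\dist_{\mathbb L^p}(U^a,V)\le C_pe^{-m}.
\]
Pairs are thin if their components are. An $O(1)$ family that does not depend on $a$ is thin. Thinness is preserved by sums and by $\Sol$. It is also preserved by products: use the span of the products of two approximating spaces in $\mathbb L^{2p}$.

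\begin{lemma}\label{lem:thin}
Let $U=O(1)$. Suppose that $U^a_t=\langle f^a,\Xi_t\rangle$ in a separable Hilbert space, where $\|f^a\|\le C$. Suppose that $\Xi$ is predictable, does not depend on $a$, and satisfies $\|\Xi\|=O(e^{Cm})$. Then $U$ is thin.
\end{lemma}
\begin{proof}
The map $f\mapsto\langle f,\Xi\rangle\in\mathbb L^2$ has Hilbert--Schmidt norm at most $Ce^{Cm}$. Let $\Pi$ project onto its $R$ leading singular directions. The error $\langle f^a-\Pi f^a,\Xi\rangle$ is at most $CR^{-1/2}e^{Cm}$ in $\mathbb L^2$, and at most $C_pe^{Cm}$ in $\mathbb L^{2p}$. By H\"older's inequality it is at most $C_pe^{Cm}R^{-1/(2p-2)}$ in $\mathbb L^p$. Take $R=\lfloor e^{C_pm}\rfloor$ with $C_p$ large.
\end{proof}

\subsection{Step 2 -- Band-limited functions of $Y$ are thin}
Let $H$ be the Hilbert space of functions $f:\R\to\R^2$ with
\[
\|f\|_H^2=\int\big(|f|^2+m^{-2}|f'|^2\big)(1+|x|)^{-4k-2}\,\ud x<\infty .
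\]
By \eqref{eq:cell}, $\|\delta\|_H\le C_0\eta$ for some $C_0\ge1$. We have
\[
|f(x)|^2\le2m\int_x^{x+1/m}\big(|f|^2+m^{-2}|f'|^2\big).
\]
So each component of $f(x)$ is represented by a vector of $H$ with norm at most $C\sqrt m(1+|x|)^{2k+1}$. Apply $\Sol$ to this pair of vectors, evaluated along $X$. By \eqref{eq:S}, we obtain an $H$-valued process $G$, not depending on $a$, with
\[
D=\langle\delta,G\rangle_H,\qquad\|G\|_H=O(\sqrt m).
\]
By Lemma~\ref{lem:thin}, $D$ and $Y$ are thin. Define the random bandwidth
\[
\Lambda=\frac{m}{C_0\eta(\|G\|_H+\sqrt m)},\qquad\text{so that}\quad\Lambda\le\lambda,\quad\Lambda^{-1}=O(\lambda^{-1}).
\]
Let $w$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. For bounded $f$, put $f_\Lambda(y)=\int f(z)\Lambda w(\Lambda(y-z))\,\ud z$. Since $w$ has integral one and vanishing higher moments,
\begin{equation}\label{eq:jackson}
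\|f-f_\Lambda\|_\infty\le C_j\Lambda^{-j}\|f^{(j)}\|_\infty .
\end{equation}

\begin{lemma}\label{lem:band}
If $f=f^a$ is bounded uniformly in $a$, then the family $f_\Lambda(Y)$ is thin.
\end{lemma}
\begin{proof}
The family is uniformly bounded. The function $f_\Lambda$ is entire, so
\[
f_\Lambda(Y)=\sum_{n\ge0}\frac1{n!}f_\Lambda^{(n)}(X)\,\langle\delta,G\rangle_H^n .
\]
In $H'=L^2(\ud z/(1+z^2))$ we have $f_\Lambda^{(n)}(X)=\langle f,w_n\rangle_{H'}$, where
\[
w_n(z)=(1+z^2)\Lambda^{n+1}w^{(n)}(\Lambda(X-z)).
\]
Plancherel's theorem gives $\int(1+u^2)w^{(n)}(u)^2\ud u\le C(n+1)^2$. Hence
\[
\|w_n\|_{H'}\le C(n+1)\Lambda^{n+\frac12}(1+|X|+\Lambda^{-1}).
\]
Thus $f_\Lambda(Y)$ is the inner product, in $\bigoplus_nH'\otimes H^{\otimes n}$, of
\[
\bigoplus_n2^{-n}f\otimes\Big(\frac{\delta}{C_0\eta}\Big)^{\otimes n}\qquad\text{and}\qquad\Xi=\bigoplus_n\frac{(2C_0\eta)^n}{n!}\,w_n\otimes G^{\otimes n}.
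\]
The first vector has bounded norm, and the second does not depend on $a$. Because $C_0\eta\Lambda\|G\|_H\le m$,
\[
\|\Xi\|\le C\sqrt\lambda\,(1+|X|+\Lambda^{-1})\sum_n(n+1)\frac{(2m)^n}{n!}=O(e^{3m}).
\]
Lemma~\ref{lem:thin} applies.
\end{proof}

\subsection{Step 3 -- Assembly}
For a process $U$ define
\[
\widehat a(U)=\sum_{j=0}^{k-1}\frac1{j!}(a^{(j)})_\Lambda(Y)\,(U-Y)^j .
\]
If $U$ is thin, so is $\widehat a(U)$, by Lemma~\ref{lem:band}. If $U-Y=O(\lambda^{-1})$, then Taylor's formula and \eqref{eq:jackson} give $\widehat a(U)-a(U)=O(\lambda^{-k})$. Set $U_0=Y$ and
\[
U_{n+1}=X+\Sol\big[\widehat a(U_n)-a_0(X)-a_0'(X)(U_n-X)\big],\qquad0\le n<k^2 .
\]
The number of steps does not depend on $m$, so every $U_n$ is thin. We claim that
\begin{equation}\label{eq:iter}
X^a-U_n=O(m^{-n}\lambda^{-1}+\lambda^{-k}).
\end{equation}
For $n=0$ this is \eqref{eq:Y}. If it holds for $n$, then $U_n-Y=O(\lambda^{-1})$. Also
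\[
X^a-U_{n+1}=\Sol\big[a(X^a)-a(U_n)-a_0'(X)(X^a-U_n)\big]+\Sol\big[a(U_n)-\widehat a(U_n)\big].
\]
The second term is $O(\lambda^{-k})$. The argument of the first is bounded by
\[
C\big(|\delta'(X)|+|X^a-X|+|U_n-X|\big)\,|X^a-U_n|.
\]
The factor in parentheses is $O(m\eta)=O(m^{-1})$. H\"older's inequality proves \eqref{eq:iter} for $n+1$.

For $n=k^2$, the error in \eqref{eq:iter} is $O(\lambda^{-k})=O(m^{-\gamma_k})$. Summing the approximating spaces over the cells gives $V_m\subset\HH$ with
\[
\dim V_m\le e^{Cm},\qquad\sup_{a\in\mathcal B}\dist(X^a,V_m)\le Cm^{-\gamma_k}.
\]
Enlarge $V_m$ by the $m$-th member of a dense sequence in $\HH$. Then apply the Gram--Schmidt procedure to $V_2,V_3,\dots$ in turn. This produces an orthonormal basis whose first $e^{Cm}$ members span a space containing $V_m$. Theorem~\ref{thm:main}(ii) follows.\qed

\subsection{Proof of Proposition~\ref{prop:net}}
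Use the uniform grid with $M\ge2$ steps. Let $\tilde a=(\tilde b,\tilde\sigma)$ interpolate $a$ linearly with mesh $M^{-1/2}$ on $[-\sqrt M,\sqrt M]$, and be constant on either side of this interval. It is a ReLU network of size $O(M)$. Its supremum norm and Lipschitz constant do not exceed those of $a$, and $|\tilde a(x)-a(x)|\le CM^{-1/2}(1+|x|)$. By Gr\"onwall's inequality and the strong rate of the Euler scheme, the piecewise constant Euler approximation for $\tilde a$ is within $CM^{-1/2}$ of $X^a$ in $\HH$.

In each step, clip the Brownian increment to $[-1,1]$. Compute its product with $\tilde\sigma$ to accuracy $M^{-2}$ by a network of size and depth $O(\log M)$ \cite[Proposition 3]{Yar}. This changes each step by $O(M^{-2})$ in $L^2$. By mean-square stability, it changes the scheme by $O(M^{-1})$.

Use $M$ lifting matrices to hand the increments up to $t_{i-1}$ to the $i$-th head. This costs $O(M^2)$ parameters. Let that head run $i-1$ steps of the scheme. Including the identity channels that carry unused increments, it has size $O(M^2\log M)$. Take $f_i$ to be a steep ramp from $1$ to $0$ at $t_i$, and take $\vartheta$ small. The masks then approximate $\mathbf 1_{(t_{i-1},t_i]}$ arbitrarily well in $L^2[0,T]$, each with $O(1)$ parameters. The total size is $O(M^3\log M)=O(M^{7/2})$. Choose $M=\lceil N^{2/7}\rceil$.\qed

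\section{Proofs of Theorems~\ref{thm:generic} and~\ref{thm:hedge}}\label{app:generic}
\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(i) The map $a\mapsto\eN_N(X^a;\Phi)$ is continuous. For finite $k$, the sets
\[
\{a\in\mathcal U_k:\eN_N(X^a;\Phi)\le nr_N\text{ for all integers }N\ge2\},\qquad n\ge1,
\]
are therefore closed in $\mathcal U_k$. By Theorem~\ref{thm:main}(i) they contain no ball, so their union is meagre. Taking $r_N=N^{-1/j}$ for $j=1,2,\dots$ covers all compressible solutions.

For $k=\infty$, any neighbourhood of $a_0$ contains the smooth members of a $C^{k'}$ ball around $a_0$, for some finite $k'\ge2$. The perturbations in Subsection~\ref{ss:assembly} are smooth, so the same argument applies.

(ii) The dyadic blocks of $F$ have the form $F_\theta$. By \eqref{eq:large} and the Borel--Cantelli lemma, their $C^2$ norms are eventually at most $4m^{2-s}\log m$. Hence $F$ is almost surely a periodic $C^2$ function. A centred Gaussian measure on a separable Banach space charges every ball around $0$, so $\Pb(a\in\mathcal U_2)>0$. It suffices to prove the bound on $\{a\in\mathcal A_{L/2}\}$ for each integer $L\ge2$.

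Let $m$ be a large power of $2$, let $\rho=1$, and let $\lambda>2m$ be an integer in $[\lambda_0,2\lambda_0]$. Let $\theta$ collect the Gaussians with $m<j\le2m$, and put $\Upsilon=(\xi_\lambda,\xi'_\lambda)$. Then $a=a_{\theta,\zeta}$ with $\zeta=\lambda^{-s-1/2}\Upsilon$. The base point $a_0$ consists of $a_*$ and the remaining terms of the series, so $a_0,\theta,\Upsilon$ are independent.

If $a\in\mathcal A_{L/2}$, $\theta$ is moderate and $|\Upsilon|\le\sqrt\lambda$, then $a_0\in\mathcal A_L$ for large $m$, because $s>2$. Put
\[
N_m=e^{c_2m},\qquad E_m=\frac{c_2}{3m}\lambda^{-s-\frac12}\asymp m^{-1-(s+\frac12)^2}.
\]
Fix $a_0\in\mathcal A_L$ and a $\theta$ to which Proposition~\ref{prop:two} applies. Consider the set of $\Upsilon$ with $|\Upsilon|\le\sqrt\lambda$ and $\eN_{N_m}(X^a;\Phi)\le E_m$. By that proposition, each of its sections in direction $\iota$ has diameter at most $1/m$. Its Gaussian measure is therefore at most $1/m$. Fubini's theorem gives
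\[
\Pb\big(a\in\mathcal A_{L/2},\ \eN_{N_m}(X^a;\Phi)\le E_m\big)\le\frac1m+e^{-c_2m}+32m\,e^{-(\log m)^2/8}+e^{-\lambda/2}.
\]
This is summable over powers of $2$. Almost surely on $\{a\in\mathcal A_{L/2}\}$, we thus have $\eN_N\ge\eN_{N_m}>E_m$ for all large such $m$ and all $N\in(N_{m/2},N_m]$. In this range $m\asymp\log N$. Since $1+(s+\frac12)^2<(s+1)^2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hedge}]
We may assume $r\le1$. Let $\Psi$ consist of the constant $1$ and the integrals $\int_0^T\varphi_j\,\ud W$. By It\^o's isometry, it is $q$-Bessel in $L^2(\Pb)$. Apply Lemma~\ref{lem:osc} with $a_0=(0,\sigma_0)$, $s=k$, $\tau=T$, and $\mu$ the point mass at $T$.

Choose $h$ and $\rho$ as in Subsection~\ref{ss:assembly}, with $c_1$ in place of $c_2$. For large $m$ we have $(\lambda_0+1)e^{-c_1m}<e^{-c_1m/2}$. Hence there is one $\theta$ such that $\sigma=\sigma_0+\rho F_\theta$ satisfies $\|\sigma-\sigma_0\|_{C^k}\le r$ and the conclusion of the lemma holds for all integers $\lambda\in[\lambda_0,2\lambda_0]$. Write $S=X_T^{(0,\sigma)}$.

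Since $\E S^2\le C$, we can fix a real $\chi\in C_c^\infty(\R)$, independent of $m$ and $\Phi$, with $\|1-\chi(S)\|_{L^2}\le\sqrt{p_0}/4$. Let $I$ be a compact interval containing its support. Let $N\le e^{c_1m/2}$ and $E>\sup_z\eN_N(Z^{\sigma,z};\Phi)$. Call prices are bounded on $I$, and payoffs are Lipschitz in $z$. So there is a piecewise constant map $z\mapsto v_z\in B_{N+C}(\Psi)$ such that
\[
R_z=(S-z)^+-v_z\quad\text{satisfies}\quad\|R_z\|_{L^2}\le E,\qquad z\in I .
\]
Put $\chi_\lambda(z)=\chi(z)e^{i\lambda z}$. Integrating by parts twice,
\[
\chi(S)e^{i\lambda S}=\int_I(S-z)^+\chi_\lambda''(z)\,\ud z=\int_Iv_z\,\chi_\lambda''(z)\,\ud z+\int_IR_z\,\chi_\lambda''(z)\,\ud z .
\]
The first integral on the right is a combination of members of $\Psi$ whose coefficients have $\ell^1$ norm at most $C\lambda_0^2(N+C)$. This is at most $e^{c_1m}$ for large $m$. By Lemma~\ref{lem:osc}, the second integral therefore has norm at least $\sqrt{p_0}/4$.

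Now $\chi_\lambda''=(\chi''+2i\lambda\chi'-\lambda^2\chi)e^{i\lambda z}$. Sum over the integers $\lambda\in[\lambda_0,2\lambda_0]$, of which there are at least $\lambda_0/2$. Bessel's inequality for Fourier series gives
\[
\frac{\lambda_0}2\cdot\frac{p_0}{16}\le\sum_\lambda\Big\|\int_IR_z\,\chi_\lambda''(z)\,\ud z\Big\|_{L^2}^2\le C\lambda_0^4\int_I\|R_z\|_{L^2}^2\,\ud z\le C\lambda_0^4E^2 .
\]
Hence $E\ge c\lambda_0^{-3/2}\ge c\,m^{-\frac32(k+\frac12)}$. Take $m=\lceil C\log N\rceil$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGM} B. Adcock, M. Griebel and G. Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
\bibitem{BCDM} M. Bachmayr, A. Cohen, R. DeVore and G. Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients. \emph{ESAIM Math. Model. Numer. Anal.} 51 (2017).
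\bibitem{Bar} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39 (1993).
\bibitem{BGKP} H. B\"olcskei, P. Grohs, G. Kutyniok and P. Petersen. Optimal approximation with sparsely connected deep neural networks. \emph{SIAM J. Math. Data Sci.} 1 (2019).
\bibitem{Bon} A. Bonito, A. Cohen, R. DeVore, D. Guignard, P. Jantsch and G. Petrova. Nonlinear methods for model reduction. \emph{ESAIM Math. Model. Numer. Anal.} 55 (2021).
\bibitem{CdA} A. Cohen and J.-P. d'Ales. Nonlinear approximation of random functions. \emph{SIAM J. Appl. Math.} 57 (1997).
\bibitem{Don} D. L. Donoho. Sparse components of images and optimal atomic decompositions. \emph{Constr. Approx.} 17 (2001).
\bibitem{EM} M. Eigel and C. Miranda. Functional SDE approximation inspired by a deep operator network architecture. arXiv:2402.03028.
\bibitem{EP} D. Elbr\"achter and P. Petersen. Compositional approximation can strictly outperform superpositional approximation. arXiv:2606.08727.
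\bibitem{GS} L. Gonon and C. Schwab. Deep ReLU neural networks overcome the curse of dimensionality for partial integrodifferential equations. \emph{Anal. Appl.} 21 (2023).
\bibitem{GG} V. I. Gurarii and N. I. Gurarii. Bases in uniformly convex and uniformly smooth Banach spaces. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 35 (1971).
\bibitem{HPS} T. Huschto, M. Podolskij and S. Sager. The asymptotic error of chaos expansion approximations for stochastic differential equations. arXiv:1906.01209.
\bibitem{Jam} R. C. James. Super-reflexive spaces with bases. \emph{Pacific J. Math.} 41 (1972).
\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Kas} B. S. Kashin. Approximation properties of complete orthonormal systems. \emph{Trudy Mat. Inst. Steklov.} 172 (1985).
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14 (1959).
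\bibitem{KLS} A. Kratsios, G. Livieri and P. Schmocker. NeuralChaos: optimal adapted approximation of square integrable predictable processes. arXiv:2607.14361.
\bibitem{LS} S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.
\bibitem{Lieb} E. H. Lieb. Proof of an entropy conjecture of Wehrl. \emph{Comm. Math. Phys.} 62 (1978).
\bibitem{MMSZ} C. Marcati, M. Mari\'c, C. Schwab and J. Zech. Neural and spectral operator surrogates on Gaussian spaces. arXiv:2607.08492.
\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\bibitem{Sid} Z. \v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62 (1967).
\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94 (2017).
\bibitem{YS} G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. \emph{Advances in Neural Information Processing Systems} 32 (2019).
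\end{thebibliography}
\end{document}
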